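# Overparameterized and Smoothed Deep ReLU Rewards Can Be Learned from Active Preference Feedback in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for collecting preference feedback with neural rewards rest on linearizing the network, so they do not cover rewards whose hidden features must be learned. Without the linearization, the problem is cryptographically hard in the worst case. We show that overparameterization and a small random perturbation together remove this obstacle. Take an arbitrary ReLU network of constant depth, place it in a polynomially wider architecture, and add inverse-polynomial Gaussian noise to every parameter. Our algorithm, Path-ADB, learns the resulting reward from one batch of Bradley–Terry–Luce comparisons in polynomial time. For every context distribution, its policy is $\varepsilon$-optimal on all but an $\varepsilon$ fraction of contexts. The result extends to any sufficiently wide perturbed network with bounded row norms in which a small fraction of neurons stay near their random initialization. The exceptional contexts are unavoidable, since a guarantee on every context requires exponentially many labels. The main step is a procedure that recovers the activation pattern of all hidden neurons from preferences alone.

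## 1 Introduction

Recommendation systems and language models are tuned on human comparisons, and each comparison has a cost. A learner that chooses its own comparisons faces an active contextual dueling bandit problem. Algorithms for this problem are known for linear and kernel rewards (Mehta et al., 2023; Das et al., 2024), whereas the reward models used in practice are deep networks.

Verma et al. (2025) proposed Neural-ADB to close this gap. They state a sub-optimality bound of $\tilde O((\tilde d/T)^{1/2})$ after $T$ labels, where $\tilde d$ is an effective dimension. Their analysis takes a very wide network and replaces it by its linearization at initialization. The features are therefore known before any label is collected, and, as those authors note, $\tilde d$ can grow linearly in $T$. This leaves the following question open:

***Can active preference feedback efficiently learn a deep reward whose hidden features are unknown and arbitrary?***

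For worst-case networks, a positive answer is not expected. Constant-depth ReLU networks simulate constant-depth threshold circuits, which compute pseudorandom functions under standard assumptions (Naor and Reingold, 2004). Even with exact function values, the published polynomial-time guarantees we know of for learning general ReLU networks from queries stop at two hidden layers (Chen et al., 2021; Daniely and Granot, 2023).

We give a positive answer at every constant depth for networks that are overparameterized and slightly perturbed. The spare neurons act as markers. Suppose that one neuron from each layer switches at the same input. A mixed difference of the reward gradient around that input equals the product of the weights along the path through these neurons, and this product does not depend on the input. With enough spare neurons, any two places where a given neuron switches are close to switching points of a common path. The learner can therefore recognize a hidden neuron at distant inputs. Once the activations of all neurons are known on a sample, the rest is linear programming.

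Our contributions are as follows:

- We introduce a smoothed model of overparameterized rewards (Section 2). It approximates every constant-depth ReLU network to any inverse-polynomial accuracy.
- We propose Path-ADB and prove that it identifies the neuron responsible for each kink that it observes on the way to a sampled input (Theorem 1). No rank, incoherence or activation-frequency condition is placed on the network being approximated.
- We prove that Path-ADB finds a near-optimal policy with polynomially many labels and in polynomial time, for every context distribution (Theorem 2). The bound has no exponential dependence on the reward range.
- We show that a guarantee on every context needs exponentially many labels in the same model (Proposition 1).

The exponents of our polynomials are very large. The result establishes tractability and is not a practical labeling procedure, so we report no experiments.

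## 2 Problem Setting

**Active contextual dueling bandit.** Each context $c$ has $K$ arms with known features $\varphi(c,a)\in\mathcal X=[-1,1]^d$. The first $d_c\ge0$ coordinates depend only on the context. The other $d_a=d-d_c$ are the *arm coordinates*. The learner can draw unlabeled contexts from an unknown distribution $\mathcal D$. It may request a comparison between any two points of $\mathcal X$ with the same context coordinates. Thus it composes its own queries, but never compares across contexts.

**Preference model.** Labels follow the Bradley–Terry–Luce (BTL) model. Independently for each query, $x$ is preferred to $x'$ with probability $\mu(f(x)-f(x'))$, where $\mu(u)=1/(1+e^{-u})$.

**Reward model.** The reward $f$ is a fully connected ReLU network with $L$ hidden layers of width $w$ and one output neuron $o$ in layer $L+1$. Put $w_0=d$, $w_\ell=w$ for $1\le \ell\le L$, and $h^0(x)=x$. A neuron $j$ in layer $\ell$ computes

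$$z_j(x)=\langle W_j,h^{\ell-1}(x)\rangle+b_j,\qquad h^\ell_j(x)=\max\{z_j(x),0\},$$

and $f=z_o$. The parameters are those of a *base network* $\bar f$ plus $\eta\in(0,1]$ times a random initialization:

$$W_j=\bar W_j+\eta\,g_j/\sqrt{w_{\ell-1}},\qquad b_j=\bar b_j+\eta\,\gamma_j .$$

All entries of the $g_j$ and all $\gamma_j$ are independent standard Gaussians. The base network, $\varphi$ and $\mathcal D$ are fixed before this noise is drawn. The learner knows $L$ and $w$.

**Assumption 1.** For some $B\ge2$:

- Every neuron satisfies $\|\bar W_j\|_1+|\bar b_j|\le B$.
- Every hidden layer $\ell$ has at least $w/B$ *lazy* neurons, meaning neurons with $w_{\ell-1}\|\bar W_j\|_2^2+\bar b_j^2\le\eta^2\log B$.

The learner is not told which neurons are lazy. The main example is an arbitrary narrow network padded with zero neurons, all of which are lazy. The assumption also allows a $1-1/B$ fraction of every layer to carry arbitrary weights within the norm bound.

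**Performance measure.** The sub-optimality gap of a policy $\pi$ at a context $c$ is

$$\Delta^\pi(c)=\max_a f(\varphi(c,a))-f(\varphi(c,\pi(c))).$$

We call $\pi$ *$\varepsilon$-good* if $\mathbb P_{c\sim\mathcal D}\{\Delta^\pi(c)>\varepsilon\}\le\varepsilon$. Section 3.4 treats the worst gap $\max_c\Delta^\pi(c)$, which is the measure used by Verma et al. (2025).

## 3 Algorithm for Active Preference Feedback Collection

We first explain what the gradient of the reward reveals about hidden neurons. We then give the algorithm and its guarantees.

### 3.1 Reading hidden neurons from the reward gradient

The *gate* of a hidden neuron is $D_j(x)=\mathbf 1\{z_j(x)>0\}$. Fixing all gates at their values at $x$ makes the network affine. In that affine network, let $\nabla z_j(x)\in\mathbb R^{d_a}$ be the gradient in the arm coordinates. Let $C_{ji}(x)=\partial z_j/\partial h_i$, which is zero unless $i$ lies in a lower layer than $j$. We view vectors in $\mathbb R^{d_a}$ as displacements of the arm coordinates.

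A *path* $P=(i_1,\dots,i_L)$ contains one neuron from each hidden layer. Its *signature* is

$$\operatorname{sig}(P)=W_{o,i_L}W_{i_L,i_{L-1}}\cdots W_{i_2,i_1}\nabla z_{i_1},$$

which does not depend on $x$. We use three identities:

$$\nabla f(x)=\sum_P\operatorname{sig}(P)\prod_{i\in P}D_i(x),\tag{1}$$

$$\nabla f(x')-\nabla f(x)=\sum_i\big(D_i(x')-D_i(x)\big)\,C_{oi}(x')\,\nabla z_i(x),\tag{2}$$

$$z_j(x+u)=z_j(x)+\langle\nabla z_j(x),u\rangle+\sum_{i:\,D_i(x+u)\ne D_i(x)}C_{ji}(x)\,|z_i(x+u)|.\tag{3}$$

Expanding the product of weight and gate matrices gives (1), and telescoping it gives (2). For (3), substitute $h_i(x')=D_i(x)z_i(x')+|z_i(x')|\mathbf 1\{D_i(x')\ne D_i(x)\}$ layer by layer.

By (2), switching one neuron $j$ changes $\nabla f$ by a multiple of $\nabla z_j$. This direction identifies $j$ locally, but it may be entirely different at a distant input. By (1), the alternating sum of $\nabla f$ over the $2^L$ gate patterns of a path is $\pm\operatorname{sig}(P)$. This identifies the path globally.

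### 3.2 Path-ADB

Set

$$m=w^{L+2},\quad t=20L+120,\quad q=Lt^L,\quad H=w^{1/(400q)},\quad R=w^{-1/4},\quad r=Rw^{-1/40},$$

$$\Theta=w^{L+1},\quad Q=w^q\,\Theta^{L(L+1)}\big(w\Theta^{L^2}\big)^{2^L},\quad \rho=Q^{-1}w^{-4L-13},\quad N=wQ\rho^{-L}.$$

For $x\in\mathcal X$, let $\tilde x$ be its coordinatewise rounding to $w^{-1}\mathbb Z\cap[-1+R,1-R]$. Let $x^\circ$ be $x$ with its arm coordinates set to zero. To *scan* a family of $s$ segments is to divide each of them into $sw^4$ equal steps. The endpoints of the steps are *scan points*.

**Step 1: Main segments.** Draw $m$ contexts and a uniformly random arm for each. Let $x_1,\dots,x_m$ be the rounded features. Scan the family of $2m$ segments $[0,x_k^\circ]$ and $[x_k^\circ,x_k]$. Its scan points are the *main points*. There are at most $w^{2L+9}$ of them.

**Step 2: Probes.** At each main point $y$, draw $N$ independent probes. A probe has a center and $2^L$ vertices,

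$$x=y+(R/H)\,\xi,\qquad y_S=x+\rho\,\xi_S\quad(S\subseteq[L]),$$

where $\xi$ and the $\xi_S$ are independent standard Gaussians in $\mathbb R^{d_a}$. Abort if any of these vectors has norm above $H/4$. The *edges* of a probe are the segments $[y_S,y_{S\cup\{\ell\}}]$ with $\ell\notin S$. Scan the family of all probe edges.

Let $\mathcal Y$ be the list of all scan points from Steps 1 and 2, and set $\tau=(|\mathcal Y|w^{2L+4})^{-(L+2)}$.

**Step 3: Feedback.** Pair each $y\in\mathcal Y$ with its shift by $\tau/(2H)$ in each arm coordinate. Also pair consecutive scan points on each $[x_k^\circ,x_k]$. Query every pair $\tau^{-15}$ times. Clip its winning frequency to $[\mu(-1),\mu(1)]$ and apply $\mu^{-1}$. This gives finite-difference estimates of each $\nabla f(y)$ and, by summation, estimates $\hat F_k$ of $f(x_k)-f(x_k^\circ)$.

Steps 4 and 5 use the estimated gradients. A quantity counts as zero if its norm is below $\tau^3/2$. Two nonzero vectors are *aligned* if the sine of the angle between them is below $H^{-3}/2$. A *jump* is a scan step over which $\nabla f$ changes, and its vector is that change.

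**Step 4: Testing probes.** Accept a probe if it passes these tests in order:

- (a) Each edge contains exactly one jump. Let $J_\ell$ be the jump on $[y_\emptyset,y_{\{\ell\}}]$.
- (b) The $2^L$ gradients $\nabla f(y_S)$ are distinct.
- (c) The *tag* $\|\sum_S(-1)^{|S|}\nabla f(y_S)\|$ is nonzero.
- (d) For all $\ell<\ell'$, the vector $\sum_{S\subseteq\{\ell,\ell'\}}(-1)^{|S|}\nabla f(y_S)$ is aligned with $J_\ell$.

**Step 5: Linking jumps.** Form a graph on all jumps. Link two jumps if they are aligned. For two accepted probes with equal tags, also link their jumps $J_\ell$, for each $\ell$.

Keep the connected components that contain a jump on a main segment. Each such component assigns a binary label to every *training point* $x_k^\circ$ and $x_k$. The label is the parity of the number of its jumps along the route $0\to x_k^\circ$ or $0\to x_k^\circ\to x_k$, respectively.

**Step 6: Learning gates.** Start with an empty list of Boolean functions. Let $\Psi(x)$ collect all products of one coordinate of $(x,1)$ with at most $L$ functions on the list. By linear programming, find an unused component and a vector $u$ such that, on the training points, $\langle u,\Psi\rangle\ge1$ where the label is 1 and $\langle u,\Psi\rangle\le-1$ where it is 0. Append $\mathbf 1\{\langle u,\Psi(\cdot)\rangle>0\}$ to the list. Repeat until all components are used.

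**Step 7: Policy.** By linear programming, find $\hat f=\langle u,\Psi(\cdot)\rangle$ with $|\hat f(x_k)-\hat f(x_k^\circ)-\hat F_k|\le1/w$ for all $k$. Return the policy that maximizes $\hat f$ over the rounded features of the arms.

No query depends on a label, so all feedback can be collected in one batch.

### 3.3 Theoretical Results

For every $L\ge1$ there is a constant $c_L$ such that the results below hold for all $\varepsilon\in(0,1)$, under Assumption 1 and the conditions

$$d_a\ge c_L,\qquad w\ge n^{c_L},\qquad\text{where } n=\frac{dKB}{\eta\,\varepsilon}.\tag{4}$$

Probabilities are over the perturbation, the sampled contexts, the probes and the labels. Constants in $O(\cdot)$ may depend on $L$. Our key result shows that preferences reveal the internal state of the network.

**Theorem 1 (Recovery of gates).** *With probability $1-O(1/w)$, Path-ADB does not abort and the following hold.*

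1. *At most one gate changes in any scan step, and the step is a jump exactly when a gate changes.*
2. *Two jumps on main segments lie in the same component if and only if they come from the same neuron.*
3. *Each $\hat F_k$ is within $1/w$ of $f(x_k)-f(x_k^\circ)$.*

**Proof sketch.** The perturbation keeps the gradients of different neurons from being aligned and gives different paths different tags. Hence no link is wrong.

Now let neuron $j$ switch near main points $y$ and $y'$. In every other layer, some lazy neuron is almost zero at both points. Together with $j$, these neurons form a path $P$. Near $y$, only boundedly many neurons with a large influence on $P$ are close to switching. After their gates are fixed, the neurons of $P$ are almost affine on a ball of radius $R$. Brouwer's theorem and a volume estimate then show that some probe at $y$ realizes all gate patterns of $P$. The same holds at $y'$, and the common tag joins the two jumps. Appendix A contains this proof and all the others.

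The next lemma turns the recovered gates into a policy.

**Lemma 1.** *Outside an event of probability $O(1/w)$, the conclusions of Theorem 1 imply that Steps 6 and 7 succeed and return an $\varepsilon$-good policy.*

Together they give our main result.

**Theorem 2 (Polynomial-time learning).** *For every base network satisfying Assumption 1 and every context distribution, if (4) holds, then Path-ADB returns an $\varepsilon$-good policy with probability at least $1-\varepsilon$. It uses at most $w^{c_L}$ unlabeled contexts, comparisons and arithmetic operations.*

**Corollary 1 (Arbitrary networks).** *Let $d_a\ge c_L$. Let $\bar f$ be any ReLU network with $L$ hidden layers, width $k$, and parameters bounded by $B_0\ge1$. There are values of $w$ and $1/\eta$, polynomial in $d,k,K,B_0$ and $1/\varepsilon$, with the following property. Pad $\bar f$ with zero neurons to width $w$ and perturb it to obtain $f$. With probability at least $1-2\varepsilon$, we have $\sup_{\mathcal X}|f-\bar f|\le\varepsilon$, and Path-ADB, run on preferences generated by $f$, returns in polynomial time a policy that is $3\varepsilon$-good for $\bar f$.*

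The corollary applies even when $\bar f$ computes a pseudorandom function. This is consistent with cryptographic hardness because the algorithm measures $f$ to a precision far finer than $\eta$. At that precision, the perturbation exposes the hidden neurons.

The labels serve only to estimate differences of $f$. With $d_c=0$, the same proof therefore gives distribution-free learning of these networks from noisy value queries.

### 3.4 The Worst Sub-Optimality Gap

Theorem 2 allows an $\varepsilon$ fraction of exceptional contexts. They cannot be removed, even with unlimited computation. The construction is a standard hidden spike (Dong et al., 2021; Berner et al., 2023), which we show survives the perturbation.

**Proposition 1.** *Let $d_c\ge1$ and $B=4d+1$. Suppose that (4) holds and $\eta\le(dB\log w)^{-c_L}$. Take the contexts $\{\pm1\}^{d_c}$, with two arms whose arm coordinates are $0$ and $e_1$. For every adaptive algorithm that uses $T$ comparisons, there is a base network satisfying Assumption 1 for which*

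$$\mathbb P\Big\{\max_c\Delta^\pi(c)<3/8\Big\}\le(T+1)\,2^{-d_c}+1/w.$$

## 4 Related Work

**Active contextual dueling bandits.** Mehta et al. (2023) treat kernel rewards. Das et al. (2024) treat linear rewards and classes of bounded eluder dimension. Verma et al. (2025) treat linearized networks. Kayal et al. (2025) sharpen the kernel rates without contexts, and Brunskill et al. (2026) study context selection in linear bandits. Zhang et al. (2026) and Ben Yahmed et al. (2026) study the complexity of preference-based bandits more generally. This line of work is mainly about the number of labels. Our contribution is computational, since without a time limit an $\varepsilon$-good policy could be found by searching over all networks.

**Learning networks from queries.** Milli et al. (2019) and Chen et al. (2021) learn networks with one hidden layer. The closest rigorous result is that of Daniely and Granot (2023). They exactly reconstruct networks with two hidden layers from exact values. They assume general position, a first layer no wider than the input, and nonzero partial derivatives of the top part. We allow any constant depth and noisy comparisons, but we need overparameterization and return an approximate predictor.

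Rolnick and Kording (2020), Carlini et al. (2020) and Canales-Martínez et al. (2024) extract deep networks under assumptions on how neuron boundaries can be found and matched. The use of gradient jumps and of intersections between boundaries comes from this literature. Ito et al. (2025) show that rarely switching neurons obstruct hard-label extraction. Our algorithm does not need to find such neurons, because a gate that is constant on the sample is absorbed into $\Psi$. Tang et al. (2026) learn deep input-convex polynomial networks from queries.

**Smoothed and uniform learning.** Our model follows the smoothed analysis of Spielman and Teng (2004). Under a cryptographic assumption, Daniely et al. (2023) show that perturbation alone does not make depth-three networks learnable from random examples. Dong and Ma (2023) obtain uniform guarantees for smooth Gaussian random fields.

**Techniques.** Path products are known invariants of ReLU networks (Stock and Gribonval, 2022). That a network is linear in path features once its gates are given was used by Fiat et al. (2019) and Lakshminarayanan and Singh (2020). Learning a circuit gate by gate from its intermediate values goes back to Rivest and Sloan (1994). Controlling gradients by counting switched gates is standard for wide networks (Allen-Zhu et al., 2019). The new step here is to obtain the intermediate values from the output, by using paths through lazy neurons as tags.

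## 5 Conclusion

Every constant-depth ReLU reward becomes learnable from active preferences in polynomial time once it is overparameterized and slightly perturbed. This holds for any context distribution and does not use a fixed kernel.

The result has three main limitations. The learner must be able to compose its own queries. The labels must follow the perturbed network to high, though inverse-polynomial, precision. The base network must be independent of the perturbation, so a network trained from that same initialization is not covered. Removing these restrictions and reducing the dependence of $c_L$ on the depth are open problems.

## A Leftover Proofs

Call a quantity *moderate* if it is at most $(n\log w)^{O(1)}$. Finitely many moderate quantities appear below, and their exponents do not depend on $c_L$. Neither do the exponents in the algorithm. We choose $c_L$ last, so that (4) makes every moderate quantity at most $H$ and makes $w$ larger than any required constant. Norms are Euclidean unless marked otherwise.

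Each neuron has its own bias noise. Revealing neurons in the order of their layers shows that, for a fixed $x$ and any set $I$ of hidden neurons,

$$\mathbb P\{|z_i(x)|\le u\text{ for all }i\in I\}\le(u/\eta)^{|I|}.\tag{5}$$

### A.1 Uniform bounds

A *variant* of the network is obtained by fixing the gates of at most $q$ hidden neurons to constants. Such a neuron outputs its constant gate times its preactivation. The network itself is a variant, and there are at most $(2Lw+1)^q$ variants.

Give the edge from a hidden neuron $i$ to a hidden neuron $j$ in the next layer the value $|\bar W_{ji}|+1/w$. For $i$ in any layer below $j$, let $\omega_{ji}$ be the sum, over all routes from $i$ to $j$, of the products of these values. The $\omega_{ji}$ are deterministic, and their sum over $i$ in one layer is at most $(B+1)^L$. Call $i$ *heavy for $j$* if $\omega_{ji}\ge w^{-1/8}$. At most $Hw^{1/8}$ neurons are heavy for any $j$.

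**Lemma 2.** *With probability at least $1-1/w$, the following hold.*

- **(U1)** *All weights are at most $H$ in absolute value. In every variant, each $z_j$ is $H$-Lipschitz, and $|z_j|\le H$ and $\|\nabla z_j\|\le H$ on $\mathcal X$.*
- **(U2)** *In every variant, let $j$ be hidden and let $x,x'\in\mathcal X$ satisfy $\|x-x'\|\le R$. If each neuron heavy for $j$ has the same gate at $x$ and $x'$, then $\|\nabla z_j(x)-\nabla z_j(x')\|\le Hw^{-1/32}$.*
- **(U3)** *On $\mathcal X$, each $z_j$ is within $\eta(dB\log w)^{O(1)}$ of its value in the base network.*

*Proof.* In a variant, let $A_j(x)\in\mathbb R^{d+1}$ be the coefficient vector of the affine function obtained from $z_j$ by fixing the gates at $x$. Let $U_\ell(x)$ have rows $D_i(x)A_i(x)$ for $i$ in layer $\ell$, and let $U_0=(I_d\ \ 0)$.

By the Sauer–Shelah lemma, $w$ affine functions on $\mathbb R^d$ produce at most $(w+1)^d$ gate patterns. Given the first $\ell$ layers, $U_\ell$ therefore takes at most $(2Lw+1)^q(w+1)^{dL}$ values over all inputs and variants. For a fixed matrix $U$ and a standard Gaussian $g$, Gaussian concentration gives $\mathbb P\{\|U^\top g\|>(1+u)\|U\|_F\}\le e^{-u^2/2}$.

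Let $\Lambda$ be a large constant multiple of $\sqrt{d\log w}$. By a union bound, with probability at least $1-1/(2w)$, all noise entries are at most $\Lambda$ in absolute value and

$$\|U^\top g_j\|\le\Lambda\|U\|_F\tag{6}$$

whenever $j$ lies in layer $\ell+1$ and $U$ is a value of $U_\ell$ or a difference of two values.

If the rows of $U_\ell$ have norm at most $M_\ell$, then (6) and Assumption 1 give $\|A_j\|\le(B+\Lambda)(M_\ell+1)$. Thus all $\|A_j\|$ are at most $M=(2B+2\Lambda)^{L+1}$, which is moderate. Each $z_j$ is continuous and piecewise affine, so it is $M$-Lipschitz. This proves (U1).

By (6), the noise in the parameters of $j$ contributes at most $\eta\Lambda(M\sqrt{d+1}+1)$ to $z_j(x)$. The base weights multiply errors from the previous layer by at most $B$. This proves (U3).

For (U2), let $\delta_j=\|A_j(x)-A_j(x')\|$, and let $\chi_i$ indicate that gate $i$ differs at $x$ and $x'$. Row $i$ of $U_\ell(x)-U_\ell(x')$ has norm at most $\delta_i+M\chi_i$. By (6) and Cauchy–Schwarz,

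$$\delta_j^2\le4(B+\Lambda^2)\sum_i\big(|\bar W_{ji}|+1/w\big)\big(\delta_i^2+M^2\chi_i\big),$$

where $i$ ranges over the layer below $j$. In the first layer, $\delta_i=0$. Unrolling the recursion bounds $\delta_j^2$ by a moderate multiple of $\sum_i\omega_{ji}\chi_i$. By hypothesis, heavy neurons contribute nothing to this sum.

Let $x''$ be the point of the grid $w^{-1}\mathbb Z^d\cap\mathcal X$ nearest to $x$. If $\chi_i=1$, then $|z_i(x'')|\le2MR$. Fix a variant, a grid point, a neuron $j$ and a lower layer. Given the layers below it, the neurons of that layer are independent. Hoeffding's inequality shows that, with probability at least $1-e^{-2\Lambda^2}$, the sum over that layer satisfies

$$\sum_{i\text{ not heavy for }j}\omega_{ji}\mathbf 1\{|z_i(x'')|\le2MR\}\le(B+1)^L\frac{2MR}{\eta}+\Lambda\sqrt{(B+1)^Lw^{-1/8}}.$$

A union bound makes this hold for all choices with probability at least $1-1/(2w)$. Then $\delta_j^2$ is at most a moderate multiple of $w^{-1/16}$, which proves (U2). ∎

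### A.2 General position

Steps 1 and 2 are independent of the network. They abort with probability at most $w^{O(1)}e^{-H^2/128}$. Otherwise, every probe lies within $R/2$ of its main point, and all queries lie in $\mathcal X$.

**Lemma 3.** *Fix an outcome of Steps 1 and 2 that does not abort. With probability $1-O(1/w)$, the following hold.*

- **(G1)** *At most one gate changes in each scan step. At each probe center, at most $L$ hidden neurons have $|z_i|\le H^2\rho$.*
- **(G2)** *At each main point and for each hidden $j$, fewer than $t$ neurons heavy for $j$ have $|z_i|\le HR$.*
- **(G3)** *For any two main points, every hidden layer has a neuron with $|z_i|\le r$ at both.*
- **(G4)** *Let $j_1,\dots,j_p$, with $p\le q$, be distinct hidden neurons in nondecreasing order of layer, and let $y_1,\dots,y_p\in\mathcal Y$. Then $\nabla z_{j_p}(y_p)$ is at distance at least $H^{-2}$ from the span of the $\nabla z_{j_s}(y_s)$ with $s<p$.*
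- **(G5)** *For all $y\in\mathcal Y$, all hidden $i$, and all $j$ in a higher layer than $i$, including $j=o$, we have $|z_i(y)|\ge\tau$ and $|C_{ji}(y)|\ge\tau$. The numbers $\|\operatorname{sig}(P)\|$ are at least $\tau$ and are pairwise at least $\tau$ apart.*

*Proof.* We use (U1) throughout.

**(G1)** In a family of $s$ segments, a neuron that switches during a step has $|z_i|\le2H\sqrt d/(sw^4)$ at the start of that step. By (5), two neurons satisfy this with probability at most $w^3/(sw^4)^2$. There are $s^2w^4$ steps, so the total is at most $1/w$.

At a given probe center, (5) bounds the failure probability by $(w^2\rho)^{L+1}$. The total over all centers is at most $w^{2L+9}N(w^2\rho)^{L+1}=1/w$.

**(G2)** By (5), the failure probability for one point and one $j$ is at most $(Hw^{1/8}\cdot HR/\eta)^t\le w^{-t/10}$. There are at most $w^{2L+11}$ such pairs, and $t/10=2L+12$.

**(G3)** Condition on the lower layers, whose outputs at the two points are at most $H$ in absolute value. For a lazy neuron $i$ in layer $\ell$, the vector $(\sqrt{w_{\ell-1}}W_i,b_i)/\eta$ has law $\mathcal N(\nu,I)$ with $\|\nu\|^2\le\log B$.

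Suppose first that $\nu=0$. The two preactivations are then centered jointly Gaussian variables with variances at most $2H^2$. Such variables satisfy $\mathbb P\{|X|\le r,|X'|\le r\}\ge\mathbb P\{|X|\le r\}\,\mathbb P\{|X'|\le r\}$ (Šidák, 1967). The event therefore has probability at least $(r/3H)^2$.

The event is a symmetric set $E$ of parameter vectors. For a standard Gaussian $G$ and general $\nu$,

$$\mathbb P\{\nu+G\in E\}=e^{-\|\nu\|^2/2}\,\mathbb E\big[\mathbf 1_E(G)\cosh\langle\nu,G\rangle\big]\ge B^{-1/2}\,\mathbb P\{G\in E\}.$$

The lazy neurons are conditionally independent. They all fail with probability at most $\exp(-wr^2/H^3)\le\exp(-w^{1/3})$, and a union bound applies.

**(G4)** Fix $y\in\mathcal Y$. Given the lower layers, the gradients $\nabla z_j(y)$ in layer $\ell$ are independent Gaussians with a common covariance $\Sigma_\ell$, where

$$\Sigma_1=\frac{\eta^2}{d}I,\qquad\Sigma_{\ell+1}=\frac{\eta^2}{w}\sum_{i\text{ in layer }\ell}D_i(y)\nabla z_i(y)\nabla z_i(y)^\top.$$

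For lazy $i$, the vector $X_i=\Sigma_\ell^{-1/2}\nabla z_i(y)$ has identity covariance and a mean of norm at most $\sqrt{\log B}$. Also, $D_i(y)=1$ with probability at least $p_0=\Phi(-\sqrt{\log B})$, where $\Phi$ is the normal distribution function. The number $1/p_0$ is moderate.

For a unit vector $v$, we have $\mathbb P\{|\langle v,X_i\rangle|\le p_0/2\}\le p_0/2$. Hence $\mathbb E[D_iX_iX_i^\top]\succeq(p_0^3/8)I$. Apply Bernstein's inequality to each entry of the average of $D_iX_iX_i^\top$ over the lazy neurons, with tolerance $p_0^3/(16d)$. Except with probability $2d^2e^{-w/H}$, it gives

$$\Sigma_{\ell+1}\succeq\frac{\eta^2p_0^3}{16B}\,\Sigma_\ell.$$

We may thus assume that $\Sigma_\ell\succeq H^{-2}I$ for all $\ell\le L+1$ and all $y\in\mathcal Y$. In particular, every hidden layer has an active neuron at every scan point.

Now condition on the layers below $j_p$ and on the other neurons in its layer. This fixes the span and the covariance. Project $\nabla z_{j_p}(y_p)$ onto $d_a-q$ directions orthogonal to the span. The projection has density at most $(H/\sqrt{2\pi})^{d_a-q}$, so its norm is below $H^{-2}$ with probability at most $H^{-(d_a-q)}$. There are at most $q(Lw|\mathcal Y|)^q=w^{O(1)}$ tuples. The union bound succeeds because $d_a\ge c_L$.

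**(G5)** The bound on $|z_i(y)|$ follows from (5). Put $\alpha=(|\mathcal Y|w^{2L+4})^{-1}$, so that $\tau=\alpha^{L+2}$. Every weight has standard deviation at least $1/w$.

We claim that $|C_{ji}(y)|\ge\alpha^s$ when $j$ is $s$ layers above $i$. For $s=1$, $C_{ji}$ is a single weight, and the claim fails with probability at most $w\alpha$. For $s>1$, we have $C_{ji}=\sum_aW_{ja}D_aC_{ai}$, summed over the layer below $j$. Some $D_a$ equals 1. Given the lower layers and the claim for $s-1$, this sum is Gaussian with standard deviation at least $\alpha^{s-1}/w$. The claim again fails with probability at most $w\alpha$, and a union bound applies.

Each of the $L+1$ factors of $\|\operatorname{sig}(P)\|$ is now at least $\alpha$, using (G4) with $p=1$ for the last factor. If $P\ne P'$, some scalar weight on $P$ does not occur on $P'$. Condition on all other parameters. When the remaining factors of $P$ have product at least $\alpha^L$, the two norms are within $\tau$ with probability at most $2w\alpha^2$. There are at most $w^{2L}$ pairs of paths. ∎

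We record two consequences of (G4) and (U1).

- **(G6)** At scan points, all gradients $\nabla z_j$ of hidden neurons have norm at least $H^{-2}$. Gradients of different hidden neurons, at any two scan points, form an angle whose sine is at least $H^{-3}$.
- **(G7)** At a scan point, the gradients of any $p\le q$ distinct hidden neurons form a matrix whose least singular value is at least $H^{-4q}=w^{-1/100}$.

For (G7), the product of the singular values is at least $H^{-2p}$, and each is at most $\sqrt qH\le H^2$.

### A.3 Proof of Theorem 1

**Accuracy of the estimates.** By (U1), the rewards in each queried pair differ by at most 1. The function $\mu^{-1}$ is 6-Lipschitz on $[\mu(-1),\mu(1)]$. By Hoeffding's inequality, with probability $1-O(1/w)$, all these differences are estimated within $\tau^7$. Summing them proves part 3 of the theorem.

By (G5), the finite-difference shifts change no gate. Every gradient is therefore estimated within $2H\sqrt d\,\tau^6\le\tau^5$. Each quantity tested below is, at the true gradients, either zero or of norm at least $\tau^3$. So all zero tests are decided correctly. An alignment test passes if the true sine is at most $H^{-3}/4$ and fails if it is at least $H^{-3}$.

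**Lemma 4 (No wrong links).** *On the events above, part 1 of Theorem 1 holds, and linked jumps always come from the same neuron.*

*Proof.* By (G1), at most one gate changes in a step from $y$ to $y^+$. If none changes, the gradient is unchanged. If gate $j$ changes, then (2) shows that the gradient changes by $\pm C_{oj}(y^+)\nabla z_j(y)$. This has norm at least $\tau H^{-2}$, which proves part 1. By (G6), aligned jumps come from the same neuron.

Consider a probe. By (G1) and (U1), at most $L$ gates vary on its convex hull. By (2), (G5) and (G7), two vertices with different gate patterns have gradients at least $\tau w^{-1/100}$ apart.

If tests (a) and (b) pass, the map from $S$ to the gate pattern at $y_S$ is injective and sends adjacent vertices to patterns that differ in one gate. Its image lies in a cube of dimension at most $L$, so it is an isomorphism of cubes. Hence there are distinct neurons $i_1,\dots,i_L$ such that $y_S$ differs from $y_\emptyset$ exactly in the gates $i_\ell$ with $\ell\in S$.

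The alternating sum in test (c) cancels every term of (1) that omits one of these neurons. The tag is therefore $\|\operatorname{sig}(P)\|$ if they form a path $P$, and zero otherwise.

Suppose that they form a path. Let $i$ be the lower and $i'$ the higher of $i_\ell$ and $i_{\ell'}$. By (1), the vector in test (d) is $\pm C_{oi'}C_{i'i}\nabla z_i$, evaluated at $y_\emptyset$. Its norm is at least $\tau^2H^{-2}\ge\tau^3$. Since $J_\ell$ is a multiple of $\nabla z_{i_\ell}(y_\emptyset)$, (G6) shows that the two are aligned exactly when $i=i_\ell$. Thus test (d) passes exactly when $i_\ell$ lies in layer $\ell$ for every $\ell$.

By (G5), accepted probes with equal tags have the same path. Their jumps $J_\ell$ then come from the same neuron. ∎

**Lemma 5 (Probes find paths).** *With probability $1-O(1/w)$, the following holds for every main point $y$ and every path $P$ with $|z_i(y)|\le r$ for all $i\in P$. Some probe at $y$ is accepted, has path $P$, and satisfies*

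$$\|\nabla z_i(y_\emptyset)-\nabla z_i(y)\|\le Hw^{-1/32}\quad\text{for all }i\in P.\tag{7}$$

*Proof.* Fix the main points and a network that satisfies Lemma 2 and satisfies (G2) and (G7) at the main points. These conditions do not involve the probes. Fix $y$ and $P=(i_1,\dots,i_L)$. Put $\sigma_i=2D_i(y)-1$, and $\rho_\ell=\rho\,\Theta^{\ell-L-1}$ for $0\le\ell\le L$.

*Fixing the influential gates.* Start with $I=P$. Repeatedly add every neuron that is heavy for a member of $I$ and has $|z_i(y)|\le HR$. Each member adds fewer than $t$ neurons, all in lower layers. Hence $|I|\le Lt^L=q$.

Let $z^*$ denote the variant in which the gates of $I$ are fixed at their values at $y$. It agrees with the network at $y$. A neuron that is heavy for a member of $I$ either is fixed or has $|z_i(y)|>HR$. In both cases, its gate in the variant is constant within distance $R$ of $y$. By (U2),

$$\|\nabla z_i^*(x)-\nabla z_i(y)\|\le Hw^{-1/32}\quad\text{for }i\in I,\ \|x-y\|\le R.\tag{8}$$

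*Placing the center.* Let $\Gamma$ have rows $\nabla z_i(y)$ for $i\in I$, and let $V$ be its row space. Write the center as $x=y+v+v^\perp$, where $v\in V$ and $v^\perp\perp V$ are independent Gaussians. With probability at least $1/2$, we have $\|v^\perp\|\le R/4$. Fix such a $v^\perp$. For $\|v\|\le R/H$, integrating (8) gives

$$z_I^*(x)=z_I(y)+\Gamma v+e(v),\qquad\|e(v)\|_\infty\le Hw^{-1/32}R\le r,$$

where $e$ is continuous.

Let $Z\subset\mathbb R^I$ be the box with sides $\sigma_i(0,\rho_0]$ for $i\in P$ and $z_i(y)+\sigma_i[r,2r]$ for $i\in I\setminus P$. For $\zeta\in Z$, consider the map

$$v\mapsto\Gamma^+\big(\zeta-z_I(y)-e(v)\big),$$

where $\Gamma^+$ is the pseudoinverse. By (G7), its values have norm at most $3\sqrt q\,r\,w^{1/100}\le R/H$. It thus maps the ball $\{v\in V:\|v\|\le R/H\}$ into itself. By Brouwer's theorem it has a fixed point, and there $z_I^*(x)=\zeta$.

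The map $v\mapsto z_I^*(x)$ is $H^2$-Lipschitz, and its image of the ball covers $Z$. The preimage of $Z$ in the ball therefore has volume at least $\rho_0^L(r/H^2)^q$. The density of $v$ is at least 1 on the ball. So, with probability at least $\rho_0^Lw^{-q}$, the center satisfies $\|x-y\|\le R/2$ and $z_I^*(x)\in Z$.

At such a center, every fixed gate agrees with the sign of its preactivation. By induction over the layers, the variant and the network have the same values, gates and gradients at $x$. In particular, $|z_i(x)|\le\rho_0$ for $i\in P$. By (8) and (G7), the gradients of the neurons of $P$ at $x$ have least singular value at least $w^{-1/100}/2$.

*Placing the vertices.* Define $\lambda_\ell(x+u)=z_{i_\ell}(x)+\langle\nabla z_{i_\ell}(x),u\rangle$. We ask that, for all $S$ and $\ell$,

$$\sigma_{i_\ell}\lambda_\ell(y_S)\in\begin{cases}[2\rho_\ell,3\rho_\ell]&\text{if }\ell\notin S,\\ [-3\rho_\ell,-2\rho_\ell]&\text{if }\ell\in S.\end{cases}\tag{9}$$

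For one $S$, this restricts the projection of $\xi_S$ onto the span of the $L$ gradients. The allowed set lies in the unit ball, by the singular value bound and $\rho_L/\rho=1/\Theta$. By Hadamard's inequality, its volume is at least $\Theta^{-L^2}H^{-L}$. Its probability is thus at least $1/(w\Theta^{L^2})$.

The vertices are independent given the center. One probe therefore meets all our requirements with probability at least

$$\rho_0^L\,w^{-q}\big(w\Theta^{L^2}\big)^{-2^L}=\rho^L/Q.$$

All $N$ probes fail with probability at most $e^{-w}$. A union bound over $y$ and $P$ gives a successful probe for every pair.

*Acceptance.* Now intersect with the events that the algorithm does not abort, that Lemma 3 holds, and that the estimates are accurate. At the center of a successful probe, the $L$ neurons of $P$ have $|z_i|\le H^2\rho$. By (G1), no other neuron does. All other gates thus equal their values at $x$ throughout the convex hull of the probe.

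On that hull, $|\lambda_\ell|\le3\rho_\ell$. By (U1), $|C_{ji}(x)|\le w^L$ for hidden $i$ and $j$. Identity (3) and induction on $\ell$ then give

$$|z_{i_\ell}-\lambda_\ell|\le4Lw^L\rho_{\ell-1}\le\rho_\ell,\qquad|z_{i_\ell}|\le4\rho_\ell .$$

Together with (9), this shows that $y_S$ differs from $x$ exactly in the gates $i_\ell$ with $\ell\in S$. It also shows that only gate $i_\ell$ varies on an edge in direction $\ell$. On that edge $z_{i_\ell}$ is affine, so it switches exactly once, and test (a) passes. By the proof of Lemma 4, tests (b), (c) and (d) pass as well. Finally, $y_\emptyset$ has the same gates as $x$, so (7) follows from (8). ∎

**Completing the proof of Theorem 1.** Lemma 4 gives one direction of part 2. For the other, let a neuron $j$ in layer $\ell$ cause jumps in main steps that start at $y$ and $y'$. By (U1) and the step length, $|z_j|\le r$ at both points. By (G3), we can extend $j$ to a path $P$ whose neurons all have $|z_i|\le r$ at both points.

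Lemma 5 gives accepted probes with path $P$ at $y$ and at $y'$. Their tags are equal, so their jumps $J_\ell$ are linked. By (7) and (G6), the sine of the angle between $\nabla z_j(y)$ and $\nabla z_j(y_\emptyset)$ is at most $H^3w^{-1/32}\le H^{-3}/4$. The main jump at $y$ is thus aligned with the jump $J_\ell$ of its probe. The same holds at $y'$, so the two main jumps lie in one component. ∎

### A.4 Proofs of Lemma 1, Theorem 2 and Corollary 1

**Proof of Lemma 1.** By Theorem 1, the kept components correspond to distinct neurons. The component of neuron $j$ gives each training point $x$ the label $D_j(x)\oplus D_j(0)$. A neuron without a component has a constant gate on the training points.

At any stage of Step 6, take an unused component whose neuron $j$ lies in the lowest possible layer. On the training points, every gate below $j$ equals a constant, a function on the list, or one minus such a function. Expanding the network shows that $z_j$ is linear in $\Psi$ on these points. Almost surely it is nonzero on all of them. A positive or negative multiple of $z_j$ therefore solves the linear program, so Step 6 uses every component. At the end, $f$ itself is linear in $\Psi$ on the training points, and Step 7 is feasible.

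The resulting error set

$$E=\big\{x:\ |\hat f(x)-\hat f(x^\circ)-f(x)+f(x^\circ)|>2/w\big\}$$

contains no $x_k$. Fix the network, which is independent of the sample. We count the subsets of $2m$ given points that all possible error sets can cut out.

The dimension of $\Psi$ is at most $p=(d+1)(Lw+1)^L$, and the list has at most $Lw$ functions. Given the earlier functions, each one has at most $(4m+1)^p$ behaviors on the $2m$ points and their companions $x^\circ$. Given the whole list, membership in $E$ is determined by the signs of $4m$ affine functions of the final coefficient vector. The count is therefore at most $\Pi=(Lw+1)(4m+1)^{p(Lw+1)}$, and $\log\Pi\le Hw^{L+1}$.

We use the double-sample bound of Blumer et al. (1989). If a class of sets cuts out at most $\Pi$ subsets of any $2m$ points and $m\ge8/\varepsilon'$, then the probability that some set of measure above $\varepsilon'$ contains none of $m$ independent samples is at most $2\Pi\,2^{-\varepsilon'm/2}$. For $\varepsilon'=\varepsilon/K\ge1/H$ and $m=w^{L+2}$, this is at most $1/w$.

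So $E$ has measure at most $\varepsilon/K$ under the law of $x_k$. With probability at least $1-\varepsilon$ over $c\sim\mathcal D$, none of the $K$ rounded features of $c$ lies in $E$. These features share the same companion $x^\circ$, and rounding changes a reward by at most $2HR\sqrt d$. For such a context,

$$\Delta^\pi(c)\le4/w+4HR\sqrt d\le\varepsilon.\qquad∎$$

**Proof of Theorem 2.** By Theorem 1 and Lemma 1, the failure probability is $O(1/w)\le\varepsilon$. The numbers of contexts, scan points and repetitions are all $w^{O(1)}$. So are the size of the graph and the number and dimensions of the linear programs.

The training features lie in $w^{-1}\mathbb Z$. The $\hat F_k$ can be rounded to multiples of $w^{-2}$ without affecting part 3 of Theorem 1. The linear programs thus have polynomial bit length and can be solved in polynomial time. None of these exponents depends on $c_L$, which we take to exceed all of them. ∎

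**Proof of Corollary 1.** Take $B=2(d+k)B_0$ and $w=\lceil n^{c_L}\rceil\ge2k$. The padding neurons are lazy, so Assumption 1 holds. Since $\log w=O(\log n)$, an inverse-polynomial choice of $\eta$ makes the bound in (U3) at most $\varepsilon$. Gaps under $f$ and $\bar f$ then differ by at most $2\varepsilon$, and Theorem 2 applies. ∎

### A.5 Proof of Proposition 1

Write $x=(u,v)$ for the context and arm coordinates. For $s\in\{\pm1\}^{d_c}$, let

$$\bar f_s(u,v)=\max\{2\langle s,u\rangle-2d_c+v_1,\,0\}-\tfrac12\max\{v_1,0\}.$$

Compute the two terms in the first layer, copy them through the later layers, and set all other base parameters to zero. Assumption 1 holds. Under $\bar f_s$, arm $e_1$ is better by $1/2$ at the context $s$. At every other context, arm $0$ is better by $1/2$.

Draw $s$ uniformly, independently of the noise. By (U3), with probability at least $1-1/w$, every preactivation is within $1/16$ of its base value on $\mathcal X$. On this event, a policy with worst gap below $3/8$ chooses $e_1$ at $s$ and nowhere else. Also, $\langle s,u\rangle-d_c=-\|u-s\|_1$, so the first neuron can be active only when $\|u-s\|_1<1$. Each $u$ satisfies this for at most one $s$.

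Run the algorithm, with the same random numbers, on the perturbed network with the output of that neuron set to zero. This run is independent of $s$. Its queries satisfy $\|u-s\|_1<1$ for at most $T$ values of $s$, and its policy has the required form for at most one. For every other $s$, on the event above, the actual run coincides with this run and fails. The success probability, averaged over $s$, is therefore at most $(T+1)2^{-d_c}+1/w$. The same bound holds for some fixed $s$. ∎
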